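\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\op}[1]{\text{\normalfont\scshape #1}}

\begin{document}
\title{A Short Analysis of Greedy Buffer Management\\ with One Queue per Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a network switch that has one bounded queue for each of the packet values $v_1<\dots<v_m$ and can send one packet per time step. Al-Bawani and Souza proved that, for queues of equal capacity, the algorithm \op{greedy}, which always sends a most valuable packet, is $(1+r)$-competitive, where $r=\max_i v_i/v_{i+1}$. Itoh and Yoshimoto extended this to arbitrary capacities.

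We give a proof of a few lines that covers arbitrary capacities. Delete from an optimal schedule every packet that is sent while \op{greedy} sends a more valuable one. The deleted packets are worth at most $r$ times the benefit of \op{greedy}, and the remaining schedule never gets ahead of \op{greedy} in any queue. For equal capacities, a separate short argument recovers the sharper bound of Kawahara, Kobayashi and Maeda, including the ratio $(\alpha+2)/(\alpha+1)$ for two values $1$ and $\alpha>1$.
\end{abstract}

\section{Introduction}
A switch that supports Quality of Service often keeps its traffic classes in separate queues and serves them in order of priority. While an important class is being served, the queues of the other classes may overflow. Competitive analysis measures the cost of these overflows against a schedule that knows all arrivals in advance. The main theorem of Al-Bawani and Souza~\cite{AS} bounds this cost in terms of the largest ratio between consecutive class values. In this paper, we reduce their theorem to an elementary fact about a single queue.

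\paragraph{Model and Notation.}
There are $m\ge 2$ \emph{packet values} $0\le v_1<\dots<v_m$, and we put
\[
r=\max_{1\le i\le m-1} v_i/v_{i+1}.
\]
Throughout the paper there is exactly one queue per value. The \emph{$v_j$-queue} is initially empty and has room for $B_j\ge1$ packets of value $v_j$, called \emph{$v_j$-packets}.

An input $\sigma$ is a sequence of events. At an \emph{arrive event}, one packet arrives, and an algorithm either rejects it or, if its queue has room, accepts it. At a \emph{send event}, which closes each time step, the algorithm may send one stored packet. There are finitely many arrivals, and send events continue until all accepted packets have been sent. The \emph{benefit} $\op{alg}(\sigma)$ is the total value that algorithm \op{alg} sends. Writing \op{opt} for an optimal offline algorithm, we call \op{alg} \emph{$c$-competitive} if $\op{opt}(\sigma)\le c\cdot\op{alg}(\sigma)$ for all $\sigma$.

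\paragraph{Related Work.}
We discuss only the analyses of \op{greedy} in this model; Goldwasser~\cite{G} surveys buffer management in general.

Al-Bawani and Souza~\cite[Theorem~2.2]{AS} proved the bound $1+r$ for one queue per value and equal capacities. They treat the top value by an exchange argument. For each lower value, they partition time into intervals and use a potential function to bound the loss among the packets of at least that value. A weighted sum of these bounds gives the theorem. With two more lemmas, they obtain the ratio $(\alpha+2)/(\alpha+1)$ for the two values $1$ and $\alpha>1$, and they show that no deterministic algorithm does better in this case when the capacities are~$1$. Itoh and Yoshimoto~\cite{IY} proved the bound $1+r$ for arbitrary capacities. They keep the framework of~\cite{AS} and establish its central lemma by a longer induction. They also showed that no smaller bound holds for all choices of capacities.

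For equal capacities, Kawahara, Kobayashi and Maeda~\cite{KKM} showed that the ratio of \op{greedy} is exactly $2-\min_{2\le i\le m} v_i/(v_1+\dots+v_i)$. They first reduce to inputs on which \op{opt} rejects nothing. They then match each packet lost by \op{greedy} to a more valuable packet that it sends. The matching is maintained through the vacant cells of \op{opt}'s queues, by a case analysis on the queue lengths of both algorithms. This step~\cite[Lemma~3.3]{KKM} already implies the bound $1+r$. The exact ratio requires a further series of transformations of the input.

Al-Bawani and Souza also showed that \op{greedy} is $2$-competitive even if several queues share a value~\cite[Theorem~2.1]{AS}. That proof, following~\cite{LSS}, removes and inserts packets in \op{opt}'s queues at every step to keep them equal to \op{greedy}'s. With one queue per value, it can also be made to yield $1+r$, but it rests on the further claim that \op{opt} can continue from each altered state without loss.

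\paragraph{Our Contribution.}
In Section~\ref{sec:general}, we prove the bound $1+r$ for one queue per value and arbitrary capacities. Rather than tracing each loss of \op{greedy} back to its cause, we delete one explicit set of packets from the optimal schedule and show that no loss is left. After the deletion, each queue can be examined by itself, and only two situations need to be checked: \op{greedy}'s queue is full, or it is empty. The proof needs no partition of time, potential function or matching, and it uses no property of \op{opt} other than feasibility.

Both ingredients have precedents. Charging a packet of \op{opt} to a more valuable packet sent in the same step is familiar from the analysis of greedy scheduling with deadlines~\cite{H,KLM}. In that setting, the other packets of \op{opt} can be charged to their own copies in the greedy schedule. Here \op{greedy} may have rejected those copies, and we compare packet counts instead. This comparison, Lemma~\ref{lem:rest}, is a form of the folklore fact that a single queue of identical packets is best run by accepting and sending whenever possible. Our contribution is the observation that the deletion reduces the whole theorem to this fact.

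Section~\ref{sec:equal} is a supplement and is not needed for the main theorem. For equal capacities, it derives the upper bound of~\cite{KKM}, and hence the two-valued bound of~\cite{AS}, from one counting lemma.

\section{The Online Algorithm \op{greedy}}
\op{greedy} rejects a packet only if the packet's queue is full. At each send event, it sends a packet of the greatest value that it holds, and it is idle only if it holds none. We fix an input $\sigma$ and the schedule of \op{opt} on it.

\subsection{The General-valued Case}\label{sec:general}

\begin{theorem}\label{thm:main}
With one queue per value and arbitrary capacities $B_1,\dots,B_m$, \op{greedy} is $(1+r)$-competitive.
\end{theorem}

Call a packet sent by \op{opt} \emph{dominated} if \op{greedy} sends a packet of strictly greater value at the same send event. Let \op{rest} be the schedule that acts like \op{opt}, except that it rejects the dominated packets and is idle when \op{opt} sends them. This schedule is feasible, because it always stores a subset of the packets that \op{opt} stores.

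\begin{lemma}\label{lem:rest}
For every $j$, \op{rest} sends at most as many $v_j$-packets as \op{greedy}.
\end{lemma}
\begin{proof}
Let $a$ and $s$ count the $v_j$-packets that \op{greedy} has accepted and sent so far, and let $a'$ and $s'$ be the same counters for \op{rest}. The two $v_j$-queues thus hold $a-s$ and $a'-s'$ packets. We claim that at all times
\[
a'\le a\qquad\text{and}\qquad s'\le s.
\]
All counters start at $0$. Suppose that the claim fails, and consider the counters right after the first event at which it does. An event affects only one of the two inequalities, so the other one still holds.

If $a'>a$, then \op{rest} has just accepted a $v_j$-packet that \op{greedy} rejected. So \op{greedy}'s $v_j$-queue is full, and
\[
a=s+B_j\ge s'+B_j\ge a'.
\]

If $s'>s$, then \op{rest} has just sent a $v_j$-packet and \op{greedy} has not. As this packet is not dominated, \op{greedy} has not sent a greater value either. So \op{greedy}'s $v_j$-queue is empty, and
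\[
s=a\ge a'\ge s'.
\]
In both cases we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A dominated packet is worth at most $r$ times the packet that \op{greedy} sends at the same event, since $v_j\le v_{i-1}\le rv_i$ for $j<i$. There is at most one dominated packet per send event, so their total value is at most $r\cdot\op{greedy}(\sigma)$. The other packets of \op{opt} are those of \op{rest}. Hence, by Lemma~\ref{lem:rest},
\[
\op{opt}(\sigma)\le\op{rest}(\sigma)+r\cdot\op{greedy}(\sigma)\le(1+r)\cdot\op{greedy}(\sigma),
\]
as claimed.
\end{proof}

\subsection{The Equal-capacity and Two-valued Cases}\label{sec:equal}
Let $S_i=v_1+\dots+v_i$ and $\lambda=\min_{2\le i\le m}v_i/S_i$. The next theorem is the upper bound of~\cite{KKM}.

\begin{theorem}\label{thm:equal}
With one queue per value and a common capacity $B$, \op{greedy} is $(2-\lambda)$-competitive. In particular, for the two values $1$ and $\alpha>1$, it is $(\alpha+2)/(\alpha+1)$-competitive.
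\end{theorem}

Let $A_j$ and $A_j^*$ be the numbers of $v_j$-packets that \op{greedy} and \op{opt} accept. The following lemma adapts the counting estimates in the proof of~\cite[Lemma~2.4]{AS}, which correspond to $k=i$. We leave the index $k$ free, which gives the sharper ratio, and we apply the estimates only at a last rejection, which removes the induction.

\begin{lemma}\label{lem:count}
If all queues have capacity $B$, then for all $1\le i\le k\le m$,
\[
\sum_{j\ge i}(A_j^*-A_j)\le\sum_{j\ge i,\ j\ne k}A_j.
\]
\end{lemma}
\begin{proof}
Call packets and queues of value at least $v_i$ \emph{high}. Cut $\sigma$ after every event that leaves all high queues of \op{greedy} empty, and count each packet in the piece in which it arrives. It suffices to prove the inequality for each piece. The arrival of a packet that \op{greedy} accepts can neither increase the left side nor decrease the right side. So the inequality holds for a piece in which \op{greedy} rejects no high packet, and any other piece may be truncated right after the last such rejection.

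Let $A_j$ and $A_j^*$ now refer to a truncated piece, and let it contain $\eta$ send events and $n_j$ arrivals of $v_j$-packets. \op{greedy} starts the piece with empty high queues, sends a high packet at each send event, and ends with a full high queue. Therefore,
\begin{equation}\label{eq:greedy}
\sum_{j\ge i}A_j\ge\eta+B.
\end{equation}
Since it starts with empty high queues, we also have $A_j\ge\min\{B,n_j\}$ for $j\ge i$. Of the packets that \op{opt} accepts in the piece, at most $\eta$ are sent within it, and the others are still stored at its end. Thus,
\begin{equation}\label{eq:opt}
\sum_{j\ge i}A_j^*\le\eta+\sum_{j\ge i}\min\{B,n_j\}\le\eta+B+\sum_{j\ge i,\ j\ne k}A_j.
\end{equation}
Subtracting \eqref{eq:greedy} from \eqref{eq:opt} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Let $M_i=\max_{k\ge i}A_k$, and put $v_0=M_{m+1}=0$. Lemma~\ref{lem:count} gives $\sum_{j\ge i}A_j^*\le2\sum_{j\ge i}A_j-M_i$. We multiply this by $v_i-v_{i-1}\ge0$ and sum over $i$ to get
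\[
\op{opt}(\sigma)\le2\cdot\op{greedy}(\sigma)-\sum_{i=1}^m v_i(M_i-M_{i+1}).
\]
For every $i$, we have $M_i\ge M_{i+1}$ and $v_i\ge\lambda S_i$; the latter holds for $i=1$ because $\lambda\le1$. Hence,
\[
\sum_{i=1}^m v_i(M_i-M_{i+1})\ge\lambda\sum_{i=1}^m S_i(M_i-M_{i+1})=\lambda\sum_{i=1}^m v_iM_i\ge\lambda\cdot\op{greedy}(\sigma),
\]
which proves the bound $2-\lambda$. For the values $1$ and $\alpha$, we have $\lambda=\alpha/(\alpha+1)$ and so $2-\lambda=(\alpha+2)/(\alpha+1)$.
\end{proof}

\end{document}
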